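# Sequential constraint decomposition in random order for variational inequalities

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Domain decomposition (DD) and multigrid (MG) methods for a variational inequality can be built by writing the constraint set as a sum of $m$ smaller convex sets and minimizing the energy over one set at a time. Tai [14, 15] proved that a sweep through these sets reduces the energy error by a fraction at least of order $1/C^*$, where $C^*=2C_2/\kappa+(C_1C_2/\kappa)^2$. Here $\kappa$ is the modulus of strong convexity, $C_1$ measures the stability of the decomposition, and $C_2$ measures the interaction of all pairs of subspaces. The constant $C_2$ can be of order $m$. For a fixed order of the subspaces the resulting loss of $m^2$ does occur, as Sun and Ye [13] showed.

In this work we keep Tai's sequential algorithm and renumber the subspaces at random before each sweep. Under his hypotheses, the term $C_1^2(C_2/\kappa)^2$ then improves in expectation to $C_1^2(C_2/\kappa)^{3/2}$. Moreover, the assumption involving $C_2$ can be replaced by smoothness along each single subspace, with a constant $L$. For fixed $C_1$ and $L/\kappa$, the loss of $m^2$ is reduced to

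- a constant, for strongly convex energies without constraints;
- $\log m$, for quadratic energies with constraints;
- $m^{1/3}$, for strongly convex energies with constraints.

We prove that these orders in $m$ are optimal for the expected decrease in one sweep.

Parallel methods are analysed in [8], and the exact contraction factor for a fixed order and a composite quadratic energy is found in [9]. Estimates without $C_2$ are known when the subspaces are drawn independently, with replacement [1, 6, 3]. Those proofs use that each new index is independent of the current iterate, which fails for a permutation. The results we know for permutations concern unconstrained quadratic problems. They retain a global constant like $C_2$ [7], control the expected iterate rather than the expected error [12], or treat special matrices [5, 2, 4]. Our unconstrained estimate shows that, for every smooth strongly convex function, coordinate descent with random permutations satisfies the standard bound for independent sampling up to an absolute constant. To our knowledge this question, studied in [5, 12, 4], was open.

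## 2. Some subspace correction algorithms with random ordering

Let $F$ be a convex, Gâteaux differentiable functional on a reflexive Banach space $V$, and let $K\subset V$ be nonempty, closed and convex. We study

$$\min_{v\in K}F(v),\qquad V=\sum_{i=1}^mV_i,\qquad K=\sum_{i=1}^mK_i, \tag{2.1}$$

with closed subspaces $V_i$ and closed convex sets $K_i\subset V_i$. Three assumptions are made in [15]. First, there are operators $R_i:K\to K_i$ with

$$u=\sum_{i}R_iu,\qquad \sum_{i}\|R_iu-R_iv\|^2\le C_1^2\|u-v\|^2,\qquad u,v\in K. \tag{2.2}$$

Second, for some $\kappa>0$,

$$\langle F'(x)-F'(y),x-y\rangle\ge\kappa\|x-y\|^2,\qquad x,y\in V. \tag{2.3}$$

Third, for all $w_{ij}\in V$, $\hat v_i\in V_i$ and $\tilde v_j\in V_j$,

$$\sum_{i,j}\big|\langle F'(w_{ij}+\hat v_i)-F'(w_{ij}),\tilde v_j\rangle\big|\le C_2\Big(\sum_i\|\hat v_i\|^2\Big)^{1/2}\Big(\sum_j\|\tilde v_j\|^2\Big)^{1/2}. \tag{2.4}$$

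Write $D(x,y)=F(x)-F(y)-\langle F'(y),x-y\rangle$. By (2.3), $D(x,y)\ge\frac\kappa2\|x-y\|^2$, and (2.1) has a unique solution $u^*$. In place of (2.4) we assume only that, for some $L\ge\kappa$,

$$D(x+v,x)\le\frac L2\|v\|^2,\qquad x\in V,\quad v\in V_i,\quad 1\le i\le m. \tag{2.5}$$

Condition (2.4) implies (2.5) with $L=C_2$, so we take $L\le C_2$ whenever (2.4) is used. In one case we also assume that, for some norm $|\cdot|$ on $V$ and some $\chi\ge1$,

$$|x-y|^2\le D(x,y)\le\chi|x-y|^2,\qquad x,y\in V. \tag{2.6}$$

This holds with $\chi=1$ if $F$ is quadratic, and with $\chi=L_V/\kappa$ if $F'$ is $L_V$-Lipschitz on $V$. It does not involve the decomposition.

Given $u\in K$, put $X_i=K_i-R_iu$. These sets are closed and convex, contain $0$, and stay fixed during a sweep.

**Algorithm 1.** Fix $\alpha\in(0,1]$. Draw a uniformly distributed permutation $(i_0,\dots,i_{m-1})$ of $\{1,\dots,m\}$ and set $u_0=u$. For $k=0,\dots,m-1$, compute

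$$\hat d^k=\arg\min_{v\in X_{i_k}}F(u_k+v),\qquad u_{k+1}=u_k+\alpha\hat d^k.$$

Return $w=u_m$.

**Algorithm 2.** Proceed as in Algorithm 1, but take

$$\hat d^k\in\arg\min_{v\in X_{i_k}}\Big\{\langle F'(u_k),v\rangle+\frac L2\|v\|^2\Big\},$$

with a fixed rule for selecting among several minimizers.

All iterates lie in $K$. For each permutation, Algorithm 1 is the sequential Algorithm 2 of [15]. Under (2.2)–(2.4), Theorem 2.1 of [15] gives

$$\frac{F(w)-F(u^*)}{F(u)-F(u^*)}\le1-\frac{\alpha}{(\sqrt{1+C^*}+\sqrt{C^*})^2}. \tag{2.7}$$

To state our estimate, let $\mathbb E$ denote the mean over the permutation, and set

$$A=\max\Big\{1,\frac{LC_1^2}{\kappa}\Big\},\qquad q=\begin{cases}L/\kappa&\text{for Algorithm 1},\\ 1&\text{for Algorithm 2}.\end{cases}$$

**Theorem 2.1.** *Assume (2.2), (2.3) and (2.5). For every $u\in K$ with $u\ne u^*$, Algorithms 1 and 2 satisfy*

$$\frac{\mathbb EF(w)-F(u^*)}{F(u)-F(u^*)}\le1-\frac{\alpha}{C^\sharp}, \tag{2.8}$$

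*where one may take*

(a) $C^\sharp=2b+32A\sqrt b$ *with* $b=qC_2/L$, *if (2.4) holds;*

(b) $C^\sharp=84q+208A\sqrt q$, *if $K_i=V_i$ for all $i$;*

(c) $C^\sharp=\chi\sqrt q\,(3904A+8\log_2m)$, *if (2.6) holds;*

(d) $C^\sharp=70\,qA\,m^{1/3}$, *with no further assumption.*

*If $F$ is quadratic, then (b) and (c) hold for both algorithms with $q$ and $\chi$ replaced by $1$.*

With independent permutations, $n$ sweeps reduce the expected error by at least the factor $(1-\alpha/C^\sharp)^n$. For Algorithm 1 we have $b=C_2/\kappa$, and (a) gives

$$C^\sharp\le34b+32C_1^2b^{3/2},\qquad\text{whereas}\qquad C^*=2b+C_1^2b^2.$$

We have not optimized the numerical constants. Since (2.7) holds for every permutation, one can always use the better of the two bounds.

Coordinate descent is the case where $K=V=\mathbb R^m$, the norm is Euclidean and the $V_i$ are the coordinate axes. Then $C_1=1$, and Algorithm 2 with $\alpha=1$ performs the steps $x_i\leftarrow x_i-\partial_iF(x)/L$. Part (b) gives the factor $1-\kappa/(292L)$ per sweep. The standard factor for $m$ independently sampled steps is $(1-\kappa/(mL))^m$, see [6].

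### 2.1. Some auxiliary estimates

Put $g_k=F'(u_k)$ and $U_k=\{i_k,\dots,i_{m-1}\}$. We call a quantity *known at step $k$* if it is determined by $i_0,\dots,i_{k-1}$. Both $u_k$ and $U_k$ are known at step $k$.

For $j\in U_k$, let $d_j^k\in X_j$ be the correction, including the factor $\alpha$, that would be made if $i_k=j$. It is known at step $k$. The actual correction is $d^k=d^k_{i_k}$. Define

$$\Gamma_j(x)=\max_{v\in X_j}\Big\{-\langle F'(x),v\rangle-\frac L2\|v\|^2\Big\}\ge0.$$

If $v\in X_j$ and $\lambda\ge1$, then $v/\lambda\in X_j$, so

$$-\langle F'(x),v\rangle\le\lambda\Gamma_j(x)+\frac L{2\lambda}\|v\|^2. \tag{2.9}$$

We use the numbers

$$\Delta=F(u)-F(u^*),\quad G=\frac{F(u)-\mathbb EF(w)}\alpha,\quad \gamma_k=\mathbb E\,\Gamma_{i_k}(u_k),\quad\sigma_k=\frac L2\mathbb E\|d^k\|^2.$$

Estimate (2.8) is equivalent to $\Delta\le C^\sharp G$. Given $i_0,\dots,i_{l-1}$, each $i_p$ with $p\ge l$ is uniformly distributed on $U_l$. Therefore

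$$\mathbb E\,\Gamma_{i_p}(u_l)=\gamma_l,\qquad\frac L2\mathbb E\|d^l_{i_p}\|^2=\sigma_l,\qquad p\ge l. \tag{2.10}$$

**Lemma 2.1.** *The values $F(u_k)$ are nonincreasing, and*

$$\sum_{k=0}^{m-1}\gamma_k\le G,\qquad\sum_{k=0}^{m-1}\sigma_k\le qG. \tag{2.11}$$

*For $0\le l<k\le m$,*

$$\mathbb ED(u_k,u_l)\le\sqrt q\,(k-l)\gamma_l+\frac1{\sqrt q}\sum_{p=l}^{k-1}\sigma_p. \tag{2.12}$$

*Proof.* Let $\delta=F(u_k)-F(u_k+\hat d^k)$. By (2.5), $\delta\ge\Gamma_{i_k}(u_k)$ for both algorithms.

In Algorithm 1, optimality gives $\langle F'(u_k+\hat d^k),\hat d^k\rangle\le0$. Hence $\delta\ge D(u_k,u_k+\hat d^k)\ge\frac\kappa2\|\hat d^k\|^2$. In Algorithm 2, comparison with $t\hat d^k$ as $t\uparrow1$ gives $\langle g_k,\hat d^k\rangle+L\|\hat d^k\|^2\le0$. Hence $\delta\ge\Gamma_{i_k}(u_k)\ge\frac L2\|\hat d^k\|^2$.

In both cases $\frac L2\|d^k\|^2\le q\delta$. By convexity, $F(u_k)-F(u_{k+1})\ge\alpha\delta\ge0$. Summing and taking expectations proves (2.11).

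Since $F(u_k)\le F(u_l)$, we have $D(u_k,u_l)\le-\sum_{p=l}^{k-1}\langle g_l,d^p\rangle$. Apply (2.9) with $\lambda=\sqrt q$ to each term and use (2.10). This gives (2.12). ∎

The next lemma takes the place of independence. The point $x$ in it may depend on the whole permutation, and smoothness is needed only along single subspaces.

**Lemma 2.2.** *Let $0\le s\le t\le m$. For $s\le l<t$ and $j\in U_l$, let $z_j^l\in V_j$ be known at step $l$, and let $\bar z^l$ be their average over $j\in U_l$. Put*

$$Z=\sum_{l=s}^{t-1}(z^l_{i_l}-\bar z^l),\qquad\nu=\frac L2\sum_{l=s}^{t-1}\mathbb E\|z^l_{i_l}\|^2.$$

*Then every $V$-valued function $x$ of the permutation satisfies*

$$\mathbb E\langle F'(x),Z\rangle\le2\big(\nu\,\mathbb ED(u_s,x)\big)^{1/2}.$$

*Proof.* Fix $\eta>0$. Let $y$ be known at step $l$, put $y'=y-\eta\bar z^l$, and write $\mathbb E_l$ for the expectation given $i_0,\dots,i_{l-1}$. Using first (2.5) and then convexity,

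$$\begin{aligned}\mathbb E_lF(y'+\eta z^l_{i_l})&\le F(y')+\eta\langle F'(y'),\bar z^l\rangle+\frac{L\eta^2}2\mathbb E_l\|z^l_{i_l}\|^2\\&\le F(y)+\frac{L\eta^2}2\mathbb E_l\|z^l_{i_l}\|^2.\end{aligned}$$

Starting from $y=u_s$ and iterating, we obtain $\mathbb EF(u_s+\eta Z)\le\mathbb EF(u_s)+\eta^2\nu$. For each permutation, convexity also gives

$$F(u_s+\eta Z)\ge F(x)+\langle F'(x),u_s+\eta Z-x\rangle=F(u_s)-D(u_s,x)+\eta\langle F'(x),Z\rangle.$$

Thus $\mathbb E\langle F'(x),Z\rangle\le\eta^{-1}\mathbb ED(u_s,x)+\eta\nu$. Take the infimum over $\eta$. ∎

We now compare $u^*-u$ with its components in the subspaces not yet visited. The martingale used for this is the classical one for sampling without replacement [10]. Comparing visited with unvisited indices also underlies Shamir's analysis of stochastic gradient methods [11]. Write

$$B_k=\mathbb ED(u,u_k).$$

The arguments of $D$ are here in the opposite order to those in (2.12).

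**Lemma 2.3.** *If $0=s_0\le s_1\le\dots\le s_n=k\le m/2$, then*

$$\Delta\le2B_k+8Am\gamma_k+32AT^2,\qquad T=\sum_{p=0}^{n-1}\Big(\frac{s_{p+1}-s_p}m\,\mathbb ED(u_{s_p},u_k)\Big)^{1/2}. \tag{2.13}$$

*Proof.* Let $e_j=R_ju^*-R_ju\in X_j$. Optimality of $u^*$ gives $\frac\kappa2\|u-u^*\|^2\le D(u,u^*)\le\Delta$. By (2.2),

$$\frac L2\sum_j\|e_j\|^2\le A\Delta. \tag{2.14}$$

Put $P_l=\frac m{m-l}\sum_{j\in U_l}e_j$, so that $P_0=u^*-u$. The inequality $F(u^*)\ge F(u_k)+\langle g_k,u^*-u_k\rangle$ can be written as

$$\Delta\le D(u,u_k)-\langle g_k,P_k\rangle+\langle g_k,P_k-P_0\rangle. \tag{2.15}$$

By (2.9) with $\lambda=4A$ and (2.14),

$$-\mathbb E\langle g_k,P_k\rangle=-m\,\mathbb E\langle g_k,e_{i_k}\rangle\le4Am\gamma_k+\frac\Delta4.$$

For $l<k$, direct calculation gives

$$P_{l+1}-P_l=z^l_{i_l}-\bar z^l,\qquad z_j^l=-\frac m{m-l-1}\,e_j.$$

Here $m-l-1\ge m/2$, so $\frac L2\mathbb E\|z^l_{i_l}\|^2\le4A\Delta/m$. Apply Lemma 2.2 between $s_p$ and $s_{p+1}$ with $x=u_k$, and sum over $p$:

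$$\mathbb E\langle g_k,P_k-P_0\rangle\le4\sqrt{A\Delta}\,T\le\frac\Delta4+16AT^2.$$

Inserting both bounds into the expectation of (2.15) proves (2.13). ∎

### 2.2. Proof of Theorem 2.1

Parts (a), (b) and (d) use the same consequence of Lemma 2.3. For $\tau\in(0,\frac12]$, choose an integer $k\in[0,\tau m]$ for which $\gamma_k$ is smallest. This choice is deterministic. There are more than $\tau m$ candidates, so (2.11) gives

$$m\gamma_k\le G/\tau,\qquad k\gamma_k\le G. \tag{2.16}$$

With $s_0=0$ and $s_1=k$, (2.13) shows that

$$B_k\le bG\quad\Longrightarrow\quad\Delta\le\Big(2b+\frac{8A}\tau+32A\tau b\Big)G. \tag{2.17}$$

For $b\ge1$ and $\tau=1/(2\sqrt b)$, the factor on the right is $2b+32A\sqrt b$.

*Part (a).* Let $v=\sum_iv_i$ with $v_i\in V_i$. Telescoping $F'(x+tv)-F'(x)$ over the components and using (2.4), we find

$$D(x+v,x)=\int_0^1\langle F'(x+tv)-F'(x),v\rangle\,dt\le\frac{C_2}2\sum_i\|v_i\|^2.$$

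Take $x=u_k$ and $v=-\sum_{l<k}d^l$. By (2.11), $B_k\le bG$ with $b=qC_2/L\ge1$. Now use (2.17) with $\tau=1/(2\sqrt b)$.

*Part (b).* Put $b=42q$ and $\tau=1/(2\sqrt b)$, and choose $k$ as above. Since $32\sqrt{42}<208$, it suffices to prove $B_k\le42qG$. We may assume $k\ge1$.

For $l\le k$ and $j\in U_l$, we add up the corrections that subspace $j$ would have received at the earlier steps:

$$y_j^l=\sum_{p<l}d_j^p\in V_j,\qquad N_l=u_l-u-\frac1{m-l}\sum_{j\in U_l}y_j^l.$$

Then $N_0=0$. For $l<k$, with $r=m-l$ and $i=i_l$,

$$\begin{aligned}N_{l+1}-N_l&=d_i^l-\frac1{r-1}\sum_{j\in U_l\setminus\{i\}}(y_j^l+d_j^l)+\frac1r\sum_{j\in U_l}y_j^l\\&=z_i^l-\bar z^l,\qquad\text{where}\quad z_j^l=\frac{rd_j^l+y_j^l}{r-1}.\end{aligned}$$

Thus $N_k$ has the form required in Lemma 2.2. By (2.10) and (2.11),

$$\frac L2\mathbb E\|y^l_{i_l}\|^2\le l\sum_{p<l}\sigma_p\le lqG.$$

Also $r-1\ge m-k\ge k\ge1$, so $r/(r-1)\le2$. Minkowski's inequality gives

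$$\sqrt\nu\le2\sqrt{qG}+\Big(\sum_{l<k}\frac{lqG}{k^2}\Big)^{1/2}\le3\sqrt{qG}.$$

Hence $\mathbb E\langle g_k,N_k\rangle\le6\sqrt{qGB_k}$. From the definitions of $B_k$ and $N_k$,

$$B_k=F(u)-\mathbb EF(u_k)+\mathbb E\langle g_k,N_k\rangle+\sum_{p<k}\mathbb E\langle g_k,d^p_{i_k}\rangle.$$

Because $X_j=V_j$, we may apply (2.9) with $\lambda=1$ to $v=-d^p_{i_k}$. This is the only use of the absence of constraints. By (2.10), (2.11) and (2.16), the last sum is at most $k\gamma_k+qG\le2qG$. Since $F(u)-\mathbb EF(u_k)\le G$, we obtain

$$B_k\le3qG+6\sqrt{qGB_k}\le21qG+\tfrac12B_k.$$

This proves (b).

*Part (c).* We split the first half of the sweep dyadically, as in the Rademacher–Menshov argument. Let $n\ge0$ be the largest integer with $2^{n+1}-2\le m/2$. Then $m<8\cdot2^n$ and $n\le\log_2m$. If $n\ge1$, then also $2^n\le m/2$.

For $0\le p\le n$, let $s_p$ minimize $\gamma_s$ over the $2^p$ integers $2^p-1\le s\le2^{p+1}-2$. Put $k=s_n$. Then

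$$s_0=0,\qquad s_{p+1}-s_p\le3\cdot2^p,\qquad\sum_{p=0}^n2^p\gamma_{s_p}\le G,\qquad m\gamma_k\le8G.$$

The lower bound in (2.6), together with (2.12) and (2.11), gives

$$\sum_{p<n}\mathbb E|u_{s_{p+1}}-u_{s_p}|^2\le3\sqrt q\,G+\sqrt q\,G=4\sqrt q\,G.$$

By the upper bound in (2.6) and the triangle and Cauchy–Schwarz inequalities,

$$\mathbb ED(u_{s_p},u_k)\le4\chi\sqrt q\,(n-p)G.$$

In particular $B_k\le4\chi\sqrt q\,nG$. Substituting $j=n-p$ in the definition of $T$, we get

$$T^2\le6\chi\sqrt q\,G\Big(\sum_{j\ge1}\sqrt{j2^{-j}}\Big)^2\le120\chi\sqrt q\,G.$$

The last step uses Cauchy–Schwarz and $\big(\sum_{j\ge1}j2^{-j/2}\big)\big(\sum_{j\ge1}2^{-j/2}\big)<20$. Now (2.13) yields

$$\Delta\le\big(8\chi\sqrt q\,n+64A+3840\chi\sqrt q\,A\big)G,$$

which proves (c).

*Part (d).* For $v\in V_i$ and $\eta>0$, (2.5) gives

$$0\le D(x-\eta v,y)\le D(x,y)-\eta\langle F'(x)-F'(y),v\rangle+\frac{L\eta^2}2\|v\|^2.$$

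Hence $\langle F'(x)-F'(y),v\rangle\le\sqrt{2LD(x,y)}\,\|v\|$. By convexity $F(u_l)-F(u_{l+1})\le-\langle g_l,d^l\rangle$, and so

$$B_k\le\sum_{l<k}\mathbb E\langle g_k-g_l,d^l\rangle\le2\Big(\sum_{l<k}\sigma_l\Big)^{1/2}\Big(\sum_{l<k}\mathbb ED(u_k,u_l)\Big)^{1/2}.$$

By (2.11) and (2.12), the last sum is at most $2k\sqrt q\,G$. Thus $B_k\le3q\sqrt k\,G$. Apply (2.17) with $\tau=\frac12m^{-1/3}$ and $b=3qm^{1/3}$:

$$\Delta\le\big(6qm^{1/3}+16Am^{1/3}+48qA\big)G\le70\,qAm^{1/3}G.$$

*Quadratic functionals.* Here $D(x,y)=\frac12a(x-y,x-y)$ for a bounded, symmetric, coercive form $a$, so $\chi=1$. Algorithm 2 already has $q=1$. Algorithm 1 does not depend on the norm, so we may analyse it in the norm $a(v,v)^{1/2}$. In that norm, (2.3) and (2.5) hold with constant $1$, and (2.2) holds with $C_1^2$ replaced by $LC_1^2/\kappa$. This gives $q=1$ and leaves $A$ unchanged. ∎

### 2.3. Lower bounds

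In this subsection $\alpha=1$ and $V=\mathbb R^m$ with $m\ge2$. The $V_i$ are the coordinate axes and the $R_i$ are the coordinate projections. We denote the relative decrease in one sweep by

$$\rho=\frac{F(u)-F(w)}{F(u)-F(u^*)}.$$

**Proposition 2.1.** *The following hold for both algorithms.*

(i) *For every $C_1^2\ge2$ there is an unconstrained quadratic problem with $L=\kappa=1$ and $C_2=m$ such that each fixed order has a starting point with $\rho\le64/(C_1m)^2$.*

(ii) *For every $C_1^2\ge2$ there are an unconstrained quadratic problem with $L=\kappa=1$ and a starting point such that $\rho\le5/(2A)$ for all orders.*

(iii) *There is a quadratic problem with $K=\mathbb R^m_+$, $C_1=\kappa=1$ and $L=2$ such that $\mathbb E\rho\le4/\ln m$ for $u=0$.*

(iv) *If $m=n^3$ with an integer $n\ge2$, there is a problem with $K=\mathbb R^m_+$, $C_1=\kappa=1$ and $L=2$ such that $\mathbb E\rho\le10\,m^{-1/3}$ for $u=0$.*

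Part (i) is the example of Sun and Ye [13], written in terms of Tai's constants. It shows that the order of (2.7) cannot be improved without changing the order of the subspaces.

*Proof.* (i) Let $\varepsilon=1/(C_1^2-1)\le1$ and $M=\varepsilon I+\mathbf 1\mathbf 1^T$. Take $\|v\|^2=v^TMv$ and $F(v)=\frac12\|v\|^2$. The stated constants follow from $M\ge\varepsilon I$ and the Cauchy–Schwarz inequality.

By symmetry we may assume the natural order. Choose $u$ with $(Mu)_i=-(i+\varepsilon)$. Every correction equals $1$, so $F(u)-F(w)=m(1+\varepsilon)/2$. The component of $Mu$ orthogonal to $\mathbf 1$ has squared Euclidean length $m(m^2-1)/12$. Hence $F(u)\ge m(m^2-1)/(24\varepsilon)$, and

$$\rho\le\frac{12\varepsilon(1+\varepsilon)}{m^2-1}\le\frac{64}{(C_1m)^2}.$$

(ii) With the same $\varepsilon$, take

$$2F(v)=\|v\|^2=\varepsilon(v_1^2+v_2^2)+(v_1+v_2)^2+\sum_{j>2}v_j^2,\qquad u=(1,-1,0,\dots,0).$$

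Then $F(u)=\varepsilon$, and only two steps change the iterate. The partial derivatives at these steps have modulus $\varepsilon$ and at most $2\varepsilon$. The total decrease is therefore at most $5\varepsilon^2/(2(1+\varepsilon))$, while $A=(1+\varepsilon)/\varepsilon$.

(iii) Use the Euclidean norm and

$$F(v)=\frac12\sum_jv_j^2+\frac12\Big(\sum_jv_j\Big)^2-\sum_jf_jv_j,\qquad f_j>0.$$

Let $S_k$ be the sum of the coordinates of $u_k$. Step $k$ has length $x_k=\frac12(f_{i_k}-S_k)_+$ and lowers $F$ by $x_k^2$. We have $S_m\le\max_jf_j$ and $\Delta\ge\frac14(\max_jf_j)^2$.

Now let the $f_j$ be independent exponential variables of mean one, independent of the permutation. Then $f_{i_k}$ is independent of $S_k$. Given $S_k$, both $x_k$ and $x_k^2$ have mean $\frac12e^{-S_k}$.

Averaged over $f$ and the permutation, the decrease therefore equals the mean of $S_m$. This is at most the mean of $\max_jf_j$, which is $\ell=\sum_{j=1}^m1/j\ge\ln m$. The mean of $\Delta$ is at least $\ell^2/4$. So for some $f$ we have $F(u)-\mathbb EF(w)\le4\Delta/\ell$.

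(iv) Use the Euclidean norm and

$$F(v)=\frac12\sum_jv_j^2+\frac12\Big(\sum_jv_j-n\Big)_+^2-\sum_jf_jv_j,$$

where $f_j=1$ for $j\le n$ and $f_j=1/n$ otherwise. The indicator vector of $\{1,\dots,n\}$ shows that $\Delta\ge n/2$.

In Algorithm 1, a nonzero step length solves $x_k+(S_k+x_k-n)_+=f_{i_k}$. In Algorithm 2, $x_k=\frac12\big(f_{i_k}-(S_k-n)_+\big)_+$. In both cases $x_k\le1$ and $S_k\le n+1$ throughout, and $x_k\ge1/(2n)$ as long as $S_k\le n$.

Thus $S_{2n^2}\ge n$, and all later steps have total length at most $1$. The expected number of indices $j\le n$ among the first $2n^2$ steps is $2$. Therefore

$$F(u)-\mathbb EF(w)\le\mathbb E\sum_jf_jw_j\le\frac{n+1}n+2+1\le5.$$

Dividing by $\Delta\ge n/2$ proves (iv). ∎

For constrained quadratic problems with $A\ge2$, Theorem 2.1(c) and parts (ii) and (iii) show that the worst value of $\mathbb E\rho$ has exact order $1/(A+\log m)$. These lower bounds concern a single sweep. We do not claim that the powers of $q$, $\chi$ and $C_2$ in Theorem 2.1 are optimal.

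## 3. Some applications

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded polyhedral domain. Let $V=S_h\subset H_0^1(\Omega)$ be the space of linear finite elements on a shape regular, quasi-uniform mesh, with norm $\|\nabla v\|_{L^2}$. We consider the obstacle problem given by

$$F(v)=\int_\Omega W(x,\nabla v)\,dx-f(v),\qquad K=\{v\in S_h:\ v\ge0\},$$

where $f$ is linear. The integrand $W(x,\xi)$ is measurable in $x$ and $C^2$ in $\xi$, with $W(\cdot,0)\in L^1$, $W_\xi(\cdot,0)\in L^2$ and

$$a_0I\le W_{\xi\xi}\le a_1I,\qquad a_0>0.$$

Then $\kappa=a_0$, $L=a_1$ and $\chi=a_1/a_0$. For every decomposition satisfying (2.2), Theorem 2.1(c) gives

$$\frac{\mathbb EF(w)-F(u^*)}{F(u)-F(u^*)}\le1-\frac{\alpha}{C\,(1+C_1^2+\log m)}, \tag{3.1}$$

where $C$ depends only on $a_1/a_0$. Only $C_1$ remains to be estimated, and it does not depend on $W$. Below, $K_i=\{v\in V_i:\ v\ge0\}$.

### 3.1. Overlapping domain decomposition

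Take a nested coarse mesh of size $H$ and subdomains of diameter of order $H$, with overlap $\delta$ and a bounded number of colors. For the coarse space together with the subdomain spaces, Tai [14], [15, §3.2] constructs operators $R_i$ satisfying (2.2) with

$$C_1^2\le Cc_d^2\Big(1+\frac H\delta\Big),\qquad c_1^2=1,\quad c_2^2=1+\log\frac Hh,\quad c_3^2=\frac Hh.$$

His estimate groups the subdomains by color. It also holds for the individual subdomains, because squared norms add over disjoint supports.

Now enlarge the subdomain spaces in any way, or add further subspaces of $S_h$ with $R_i=0$. Condition (2.2) is unaffected. If $m$ is the total number of subspaces, the denominator in (3.1) is at most

$$C\big(c_d^2(1+H/\delta)+\log m\big),$$

however much the new subspaces overlap. In contrast, if $m'$ of them share a nonzero function, then (2.4) forces $C_2\ge m'\kappa$. The denominator in (2.7) is then at least $(C_1m')^2$.

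### 3.2. Multigrid decomposition

Let $S_h$ be obtained from a fixed coarse mesh by $J$ uniform refinements, and let the $V_i$ be spanned by the individual nodal basis functions of all levels. By [14], [15, §3.3], (2.2) holds with

$$C_1^2\le C\tilde c_d^2J,\qquad\tilde c_1^2=1,\quad\tilde c_2^2=1+|\log h|,\quad\tilde c_3^2=h^{-1}.$$

Since $\log m\le CJ$, the expected reduction factor is at most $1-\alpha/(C\tilde c_d^2J)$. This is the order obtained in [15] for the Laplacian, where $C_2$ is bounded and (2.8) brings no gain in order. Here it holds for every integrand $W$ as above, and no strengthened Cauchy–Schwarz inequality between the levels is used. The estimate counts sweeps: a random sweep mixes the levels, and we do not claim the linear cost of a V-cycle for it.
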